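# WHAT A CONVEX LEAST SQUARES ESTIMATOR RETAINS FROM THE DATA: SHARP EXPONENTS IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balabdaoui (2007) asked whether the slope of a convex density at the origin can be recovered from the Least Squares estimator alone. We ask how much can be recovered from such an estimator in general. Our setting is convex regression with an equispaced design, standard Gaussian errors, and a second derivative between two known positive constants.

The estimator has about $n^{1/5}$ parameters and an error of order $n^{-2/5}$. We show that it nevertheless distinguishes any two regression functions at distance $n^{-12/25+\epsilon}$. Moreover, the estimators from $m\le n^{3/10}$ independent samples determine the regression function to within $n^{-2/5+\epsilon}m^{-1/3}$, whereas averaging them gains at most a logarithmic factor in the worst case. Both exponents are sharp, and no summary of $n^{1/5+o(1)}$ bits improves them. The main step is a strong concavity inequality for the likelihood of the estimator.

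**Key words and phrases:** Convex regression, Data compression, Divide and conquer, Fisher information, Knots, Least Squares estimation.

## 1 Introduction

Suppose that a convex function has been fitted by least squares, and that the fit has been kept but the data have not. What can still be learned?

An instance of this question comes from Hampel's bird migration problem, which requires the slope of a convex density at the origin. The Least Squares estimator (LSE) is inconsistent there. Balabdaoui (2007) showed that a consistent estimator can still be extracted from the fitted curve, without returning to the data. In the same spirit, the Kiefer–Wolfowitz theorem of Balabdaoui and Wellner (2007) shows that the LSE determines the empirical distribution function up to a small error.

These results read the curve at scales no finer than the spacing of its knots, which is of order $n^{-1/5}$. The error of the LSE is of order $n^{-2/5}$ (Mammen (1991); Groeneboom, Jongbloed and Wellner (2001)). One might therefore expect features narrower than $n^{-1/5}$ and lower than $n^{-2/5}$ to be lost. The experience with pooling supports this view. Banerjee, Durot and Sen (2019) found that averaging isotonic estimators from separate samples helps at a fixed function, but performs badly in maximal risk.

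Summaries designed for the purpose can do better. If each of $m$ sites transmits $B$ bits about $n$ observations of a twice differentiable function, the optimal error is $(mnB)^{-1/3}$ over a range of $B$ (Zhu and Lafferty (2018); see also Szabó and van Zanten (2020)). The procedures that attain this rate assign different parts of the function to different sites.

We show that, for convex regression with Gaussian errors and curvature bounded above and below, the LSE reaches this limit up to a factor $n^\epsilon$ when $m\le n^{3/10}$. The sites need no coordination and no tuning. The LSE is also optimal, among summaries of its size, for testing one function against another. The reason is that each knot carries information about the fine structure of the function next to it, and the knots fall at random places. We know of no earlier lower bound of this kind on the information in a shape-constrained estimator. Zhu and Barber (2023) study the law of the data given a constrained estimator, but they perturb the estimator and also condition on a gradient vector.

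In Section 2 we bound what any small summary can achieve, and show that averaging fails. Section 3 describes the local behavior of the LSE and of its knots. The main theorem is stated in Section 4, open questions follow in Section 5, and the proof is in Section 6.

Our results are proved for regression, not for densities. Throughout, $X=\theta+Z$, where $Z$ is standard Gaussian in $\mathbb R^n$. Write $\Delta x_j=x_{j+1}-2x_j+x_{j-1}$, fix $L>1$, and assume that $\theta$ belongs to

$$\Theta=\{\theta\in\mathbb R^n:\ L^{-1}n^{-2}\le\Delta\theta_j\le Ln^{-2},\ 1<j<n\}.$$

This set contains $(f(i/n))_{i\le n}$ whenever $1/L\le f''\le L$. No continuity of $f''$ is needed. The LSE $T$ is the projection of $X$ on the cone of convex sequences.

We write $|x|$ for the Euclidean norm, and put

$$\|x\|=|x|/\sqrt n,\qquad \ell=n^{4/5},\qquad \lambda=\log n .$$

Positive constants $c,C$ depend only on $L$, $n$ is large, and all bounds are uniform over $\Theta$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

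## 2 Limits on what a summary can retain

A *summary* is a possibly randomized function $Y$ of $X$. Its score is $E_\theta[Z\mid Y]$. We measure its size by the largest trace of its Fisher information,

$$\mathcal I(Y)=\sup_{\theta\in\Theta}E_\theta\big|E_\theta[Z\mid Y]\big|^2 .$$

The use of this trace, and the proof of part 1 below, follow Barnes, Han and Özgür (2020).

**Proposition 2.1** *Let $\mathcal I(Y)\le B$, where $1\le B\le n$.*

1. *Every estimator $\hat\theta$ based on $m\le n$ independent copies of $Y$ satisfies $\sup_\Theta P_\theta(\|\hat\theta-\theta\|\ge c(mnB)^{-1/3})\ge c$.*
2. *There are $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\ge c(nB)^{-2/5}/\lambda$ under which the laws of $Y$ are within $C/\lambda$ in total variation.*

*Furthermore, $\sup_\Theta\|E_\theta T-\theta\|\ge cn^{-2/5}/\lambda^2$. Hence an average of any number of independent LSEs has worst-case root mean squared error at least this large.*

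We use two standard Gaussian facts. Let $\mathcal A$ be an event, and let $Q$ be a quadratic form of rank $k$ with eigenvalues in $[0,1]$. Jensen's inequality applied to exponential moments gives

$$|E[Z\mid\mathcal A]|^2\le2\log\frac1{P(\mathcal A)},\qquad E[Q(Z)\mid\mathcal A]\le4\log\frac1{P(\mathcal A)}+2k. \tag{2.1}$$

The Cauchy–Schwarz inequality gives

$$P_{\theta'}(\mathcal A)^2\le P_\theta(\mathcal A)\,e^{|\theta-\theta'|^2}. \tag{2.2}$$

Let $\nu_j=\Delta T_j$, and let $S=\{j:\nu_j>0\}$ be the set of knots. Let $V_S$ be the space of sequences whose second differences vanish off $S$, and $\Pi_S$ the projection on it. Then $T=\Pi_SX$, and $\Pi_S$ is almost everywhere the Jacobian of $X\mapsto T$.

**Lemma 2.1** *A summary with at most $2^b$ values has $\mathcal I\le2b$, and a linear summary of rank $b$ has $\mathcal I=b$. For the LSE, with $H(S)$ the entropy of $S$,*

$$E|S|\le Cn^{1/5}\lambda,\qquad H(S)\le Cn^{1/5}\lambda^2,\qquad \mathcal I(T)\le Cn^{1/5}\lambda^2 .$$

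**Proof.** The first claim follows from (2.1), and the second is immediate.

Stein's identity gives $d:=E|S|+2=E\langle Z,T\rangle$ (Meyer and Woodroofe (2000)), and the projection property gives $E|T-\theta|^2\le d$. Split the design into $\lceil n^{1/5}\rceil$ nearly equal blocks. There is a $\bar\theta$, affine on each block, with $|\theta-\bar\theta|^2\le Cn^{1/5}$, and $T-\bar\theta$ is convex on each block. Bellec (2018) proved that the projection of a standard Gaussian vector on the convex sequences of length $k$ has mean squared norm at most $8\log(ek)$. Hence

$$d=E\langle Z,T-\bar\theta\rangle\le C(n^{1/5}\lambda)^{1/2}(d+n^{1/5})^{1/2},$$

which bounds $E|S|$. Counting subsets gives $H(S)\le(E|S|+1)\lambda$.

The event that the knot set equals a given $S$ imposes separate conditions on $\Pi_SX$ and $(I-\Pi_S)X$; see (3.1) below. These vectors are therefore independent given $S$, so

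$$E[Z\mid T]=\Pi_SZ+(I-\Pi_S)E[Z\mid S].$$

By (2.1), its mean squared norm is at most $6H(S)+2d$. $\square$

**Proof of Proposition 2.1.** Take a smooth nonzero $\psi$ supported in $(0,1)$ and an integer $J\le2\sqrt n$. For $0\le k<J$ let $\psi_k=(\psi(Ji/n-k))_{i\le n}$. These vectors are orthogonal, and $|\psi_k|^2\asymp n/J$. With $\theta^*_i=i^2/(2n^2)$, the vector $\theta(\omega)=\theta^*+\sum\omega_k\psi_k$ lies in $\Theta$ for all $\omega\in[-a,a]^J$, where $a=cJ^{-2}$. The Fisher information of $Y$ about $\omega$ has trace at most $CBn/J$.

For part 1, take $J=\lceil(mnB)^{1/6}\rceil$ and a product $\cos^2$ prior on the cube. The van Trees inequality (Gill and Levit (1995)) gives

$$E|\hat\omega-\omega|^2\ge\frac{J^2}{CmBn/J+CJ/a^2}\ge cJa^2 .$$

We may project $\hat\omega$ on the cube, so that the loss is at most $4Ja^2$. It then exceeds $cJa^2$ with probability at least $c$, which proves part 1.

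For part 2, take $J=\lceil(nB)^{1/5}\rceil$, and let $\omega,\omega'$ be independent $N(0,a^2\lambda^{-2}I)$ vectors. With probability tending to one, $\|\theta(\omega)-\theta(\omega')\|\ge ca/\lambda$ and the arc $\omega_u=\omega\cos u+\omega'\sin u$ stays in the cube. The total variation distance is at most the length of this arc in the Fisher metric of $Y$. Since $\dot\omega_u$ is independent of $\omega_u$, the expected length of the part in the cube is at most $C(a^2\lambda^{-2}Bn/J)^{1/2}\le C/\lambda$. So some pair has both properties.

For the last claim, take $\omega$ uniform on the cube and $h=\sum\omega_k\psi_k$. Integration by parts gives

$$E\langle T,h\rangle=\sum_kE\,\tfrac12(a^2-\omega_k^2)\langle\Pi_S\psi_k,\psi_k\rangle\le Ca^2(n/J)\,n^{1/5}\lambda .$$

On the other hand, $E\langle\theta(\omega),h\rangle=E|h|^2\asymp a^2n$. If $J$ is a large multiple of $n^{1/5}\lambda$, then $E\langle\theta-E_\theta T,h\rangle\ge\frac12E|h|^2$. The Cauchy–Schwarz inequality finishes the proof. $\square$

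A fixed linear summary of rank $b\le\sqrt n$ falls well short of the bound in part 2. With $J=2b$, an extreme point of the intersection of its kernel with the cube has at least $b$ coordinates equal to $\pm a$. So the summary has the same law at two points at distance $cb^{-2}$, which is $cn^{-2/5}$ for $b=n^{1/5}$.

## 3 Local behavior of the LSE

### 3.1 Characterization and localization

Let $T^I$ be the LSE computed from the data in an interval $I$ of sites. It is the unique convex sequence on $I$ such that

$$T^I-X=\Delta D\ \text{ on } I,\qquad D\ge0,\qquad D_j=0\ \text{ at each knot}, \tag{3.1}$$

for some $D$ vanishing outside the interior of $I$. The sequence $D$ is the discrete counterpart of the gap $\tilde H_n-\mathbb Y_n$ in Balabdaoui (2007).

Let $\rho$ exceed a large constant, and let $|I|\ge\ell$. Denote by $G(I,\rho)$ the event that

$$\Big|\sum_{i\in I'}Z_i\Big|\le\rho\max(|I'|,\ell)^{1/2}\quad\text{for all intervals }I'\subset I .$$

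Lévy's inequality on blocks of length $\ell$ gives $P(G(I,\rho)^c)\le C(|I|/\ell)^2e^{-c\rho^2}$. The next lemma is a version of familiar bounds (Mammen (1991); Dümbgen, Freitag and Jongbloed (2004)).

**Lemma 3.1** *On $G(I,\rho)$, the knots of $T^I$ divide $I$ into pieces of length at most $\rho\ell$. At distance at least $20\rho\ell$ from the ends of $I$, the error $e=T^I-\theta$ satisfies*

$$|e_j|\le C\rho^2\ell^{-1/2},\qquad|e_{j+1}-e_j|\le C\rho\,\ell^{-3/2}.$$

**Proof.** Let $[p,q]$ be a piece of length $k\ge\ell$. Put $w_j=(j-p)(j-p+1)(q-j)(q-j+1)$ on $[p,q]$, and $w_j=0$ elsewhere. Then $\Delta^2w\ge0$ except at $p$ and $q$, where $D$ vanishes. Also $\langle\Delta w,T^I\rangle=0$. So (3.1) gives $\langle\Delta w,X\rangle\le0$, whence

$$ck^5\ell^{-5/2}\le\langle w,\Delta\theta\rangle\le|\langle\Delta w,Z\rangle|\le C\rho k^{5/2}.$$

Thus $k\le C\rho^{2/5}\ell\le\rho\ell$.

Every subinterval of length $4\rho\ell$ therefore contains zeros $p<q$ of $D$ with $q-p\ge\rho\ell$. The sum of $\Delta D$ is nonnegative over $[p,q]$ and nonpositive over $(p,q)$. So the linear interpolant of $e$ has modulus at most $C\rho\ell^{-1/2}$ somewhere in $[p,q]$.

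Choose two such points on each side of $j$, at least $\rho\ell$ apart and within $20\rho\ell$ of $j$. On this range, $e$ becomes convex after adding a quadratic of size $C\rho^2\ell^{-1/2}$. Comparison with the two outer chords bounds the increments of $e$, and then its values. $\square$

**Lemma 3.2** *Let $I\subset I'$, where $I$ has center $j$ and radius $\lceil\rho^4\ell\rceil$. On $G(I',\rho)$,*

$$\sum_{|i-j|\le\rho\ell}(T_i^I-T_i^{I'})^2\le e^{-2\rho^2}.$$

**Proof.** We use the hole-filling argument of elliptic regularity theory. Let $u$ be the difference of the two sequences $D$. Inside $I$ we have $\Delta u=T^I-T^{I'}$. Also $u\le0$ at the knots of $T^I$, and $u\ge0$ at those of $T^{I'}$. Hence $u\,\Delta^2u\le0$, and the interpolant of $u$ vanishes somewhere in every interval of length $\rho\ell$.

Let $k=\lceil4\rho\ell\rceil$. An interval of length $k$ contains two separated zeros of $u$. On it, the Euclidean norms of $u$ and of its increments are therefore at most $Ck^2$ and $Ck$ times that of $\Delta u$.

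Put $E_r=\sum_{|i-j|\le rk}(\Delta u_i)^2$. Let $\chi$ be a smooth cutoff that falls from $1$ to $0$ in the layer $rk<|i-j|<(r+1)k$. Expanding $0\ge\sum\chi u\,\Delta^2u=\sum\Delta(\chi u)\,\Delta u$ gives $E_r\le C(E_{r+1}-E_r)$. Iterate up to $r=\lfloor\rho^3/10\rfloor$, where $E_r\le C\rho^8$ by Lemma 3.1. This gives $E_1\le C\rho^8e^{-c\rho^3}$. $\square$

Put $G=G([1,n],\lambda)$ and $R=\lceil\lambda^4\ell\rceil$. The probability of $G^c$ is negligible. We call the sites at distance at least $2R$ from $1$ and $n$ the *bulk*. On $G$,

$$\sum_{j\in W}\nu_j\le C\lambda\ell^{-3/2}\quad\text{for every interval $W$ of at most $\ell$ bulk sites}. \tag{3.2}$$

For $j$ in the bulk let $\nu_j^*=\min(1,\Delta T_j^{[j-R,j+R]})$. By Lemma 3.2, $\nu_j^*-\nu_j$ is negligible on $G$.

### 3.2 The positions of the knots

The following heuristic explains the exponents. Two functions with bounded curvature at distance $\delta$ differ on stretches of length at least of order $\sqrt\delta$. When $\delta<n^{-2/5}$, a fraction $n^{1/5}\sqrt\delta$ of these stretches contain a knot. If the LSE keeps the information from those stretches, it keeps $n\delta^2\cdot n^{1/5}\sqrt\delta$ in total. This equals one at $\delta=n^{-12/25}$.

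Two things must be proved. That a knot keeps the information around it is Proposition 6.1. That the knots avoid no stretch, however irregular the curvature, is the next lemma.

**Lemma 3.3** *Uniformly over the bulk, $E\nu_j^*\ge n^{-2-o(1)}$. Consequently, an interval of $s\le\ell$ bulk sites contains a knot with probability at least $n^{-o(1)}s/\ell$.*

**Proof.** The consequence follows from (3.2). For the first claim, put $k=\lfloor\ell/\lambda^8\rfloor$.

*Step 1: nearby sites are comparable.* The variable $\nu_j^*$ is a fixed function of $(X_{j+i})_{|i|\le R}$. It takes values in $[0,1]$ and is unchanged by adding a constant to the data. For $|d|\le k$, the vector $(\theta_{j+d+i}-\theta_{j+i})_{|i|\le R}$ is within Euclidean distance $CkR^{3/2}n^{-2}\le C\lambda^{-2}$ of a constant. The corresponding likelihood ratio exceeds $2$ with negligible probability. So, up to a negligible term,

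$$E\nu^*_{j+d}\le2E\nu_j^*,\qquad|d|\le k. \tag{3.3}$$

Fix a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$, and put $M_i(x)=\sum_d\chi(d/k)\Delta x_{i+d}$. By (3.3), it suffices to prove

$$P_\theta\big(M_j(T)\ge ckn^{-2}\big)\ge n^{-o(1)}. \tag{3.4}$$

*Step 2: making the mean locally quadratic.* Let $\rho=\log\log n$ and $R_1=\lceil\rho^4\ell\rceil$. Define $u$ by $u_j=u_{j+1}=0$, with $\Delta u=n^{-2}-\Delta\theta$ on $[j-2R_1,j+2R_1]$ and $\Delta u=0$ elsewhere. Put

$$\theta_i^\circ=\theta_i+u_i\,\chi\big((i-j)/(C_1R_1)\big).$$

For a large constant $C_1$, $\theta^\circ$ belongs to the class $\Theta$ with $2L$ in place of $L$. Also $|\theta^\circ-\theta|^2\le C\rho^{20}=o(\log n)$. By (2.2), it suffices to prove (3.4) under $\theta^\circ$.

*Step 3: stationarity.* Let $T'=T^{[j-R,j+R]}$. Consider the event $G\cap G([j-R,j+R],\rho)$, whose complement has probability $o(\lambda^{-10})$. On it, Lemma 3.1 shows that the sum of $\Delta T'_i$ over $|i-j|\le R_1/2$ is at least $R_1n^{-2}/2$. Hence $M_i(T')\ge3ckn^{-2}$ at some point $i$ of a fixed grid of at most $CR_1/k\le\lambda^9$ points.

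Lemma 3.2, used at the levels $\rho$ and $\lambda$, shows on the same event that

$$M_i(T')-M_i(T^{[i-R_1,i+R_1]})=o(kn^{-2})\quad(|i-j|\le R_1),\qquad M_j(T')-M_j(T)=o(kn^{-2}).$$

Indeed, both differences are at most $Ck^{-3/2}e^{-\rho^2}$. Under $\theta^\circ$, the variables $M_i(T^{[i-R_1,i+R_1]})$ with $|i-j|\le R_1$ all have the same law. Each therefore exceeds $2ckn^{-2}$ with probability at least $\lambda^{-9}/2$. Taking $i=j$, the event in (3.4) has $P_{\theta^\circ}$-probability at least $\lambda^{-10}$. $\square$

## 4 Optimal testing and estimation from the LSE alone

For a knot set $S$, each $r\in V_S^\perp$ can be written uniquely as $r=\Delta D$, where $D=D(r)$ vanishes on $S$ and outside $(1,n)$. Let $C_S=\{r\in V_S^\perp:D(r)\ge0\}$. By (3.1), the data that produce a fit $t$ with knot set $S$ form the set $t-C_S$. So $T$ has the density

$$p_\theta(t)=(2\pi)^{-n/2}\int_{C_S}e^{-|t-r-\theta|^2/2}\,dr \tag{4.1}$$

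with respect to the sum of the Lebesgue measures on the faces of the convex cone. By Prékopa's (1973) theorem that marginals of log-concave functions are log-concave, $\log p_\theta(t)$ is concave in $\theta$.

**Theorem 4.1** *Fix $L>1$ and $\epsilon>0$, and let $n\to\infty$.*

1. *Let $T_1,\dots,T_m$ be the LSEs from $m$ independent samples with the same mean, and let $\hat\theta$ maximize $\prod_kp_\theta(T_k)$ over $\Theta$. Uniformly in $\theta\in\Theta$ and $1\le m\le n^{3/10}$,*
$$P_\theta\big(\|\hat\theta-\theta\|>n^{-2/5+\epsilon}m^{-1/3}\big)\to0 .$$
2. *Uniformly over $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\ge n^{-12/25+\epsilon}$, the test that compares $p_\theta(T)$ with $p_{\theta'}(T)$ has both error probabilities tending to zero.*

The maximizer exists because $\Theta$ is compact modulo affine sequences, and $p_\theta(t)\to0$ as the affine part of $\theta$ grows.

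**Corollary 4.1** *The rates $n^{-2/5}m^{-1/3}$, for $m\le n^{3/10}$, and $n^{-12/25}$ are optimal over $\Theta$ up to factors $n^{o(1)}$. They cannot be improved by any other use of the LSE. Nor can they be improved by replacing the LSE with any summary of $n^{1/5+o(1)}$ bits or $n^{1/5+o(1)}$ linear measurements, chosen without knowledge of the functions to be estimated or tested.*

**Proof.** By Lemma 2.1, Proposition 2.1 applies to all these summaries with $B=n^{1/5+o(1)}$. $\square$

## 5 Conclusions and some open questions

The table lists worst-case rates over $\Theta$, up to factors $n^{o(1)}$ and for $m\le n^{3/10}$.

| What is kept from each sample | Testing two functions | Estimation from $m$ samples |
|---|---|---|
| All the data | $n^{-1/2}$ | $n^{-2/5}m^{-2/5}$ |
| The LSE | $n^{-12/25}$ | $n^{-2/5}m^{-1/3}$ |
| Any $n^{1/5}$ bits | at best $n^{-12/25}$ | at best $n^{-2/5}m^{-1/3}$ |
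| One fixed linear summary of rank $n^{1/5}$ | at best $n^{-2/5}$ | at best $n^{-2/5}$ |

The failure of pooling in Proposition 2.1 is thus caused by averaging, since the fits themselves contain the missing information.

Several questions remain. We have not proved the analogue for a convex density, which Hampel's problem would require, because our argument uses the log-concavity of (4.1) in the parameter. The restriction $m\le n^{3/10}$ comes first from the ends of the design, where Lemma 3.3 is not available. We do not know whether the bounds on the curvature can be dropped. Finally, $\hat\theta$ solves a concave maximization problem, but (4.1) involves a Gaussian orthant probability, and a simpler estimator with the same rate would be useful.

## 6 Proof of Theorem 4.1

### 6.1 Strong concavity of the likelihood

Put $\gamma_\theta(S)=P_\theta(-(I-\Pi_S)X\in C_S)$, and let $\gamma_0(S)$ be its value at $\theta=0$. Call $S$, and any fit with knot set $S$, *regular* if

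- consecutive points of $S\cup\{1,n\}$ are at most $\lambda\ell$ apart, and
- $|S|\le n^{3/10}$ and $\gamma_0(S)\ge\exp(-n^{3/10})$.

An *$s$-family* for a vector $h$ is a collection of disjoint intervals $W$ of $3s$ sites, on each of which $h$ has constant sign. We write $q_W=s\min_Wh_i^2$. We say that $W$ is *hit* if its first $s$ sites contain a knot.

**Proposition 6.1** *Let $t$ be regular, let $\theta,\theta'\in\Theta$, and let $s\ge n^{7/10}$. For every $s$-family for $h=\theta'-\theta$,*

$$\log\frac{p_{(\theta+\theta')/2}(t)^2}{p_\theta(t)\,p_{\theta'}(t)}\ \ge\ \lambda^{-C}\sum_{W\text{ hit}}q_W-Cn^{-1/5}.$$

*The left side is nonnegative for every $t$.*

We need three lemmas. Given $T=t$, the residual $r=t-X$ has the law $\mu_\theta$ with density proportional to $e^{-|r+\theta|^2/2}$ on $C_S$.

**Lemma 6.1** *The LSE is regular with probability at least $1-C\lambda^2n^{-1/10}$. For every regular $S$ and every $\theta\in\Theta$,*

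$$E_{\mu_\theta}\sum_{\tau\in S\cup\{n\}}r_\tau^2\le Cn^{3/10}.$$

**Proof.** The spacing condition holds on $G$. Under it, linear interpolation gives $|(I-\Pi_S)\theta|^2\le C\lambda^4n^{1/5}$. By (2.2), each of $\gamma_0(S)$ and $\gamma_\theta(S)$ is then at least the square of the other times $\exp(-C\lambda^4n^{1/5})$.

Now $\gamma_\theta(S)$ is at least the probability that the knot set equals $S$. Hence $E\log(1/\gamma_\theta(S))\le H(S)$, and the first claim follows from Lemma 2.1 and Markov's inequality.

For regular $S$ we have $\gamma_\theta(S)\ge\exp(-3n^{3/10})$ for all $\theta\in\Theta$. Since $\mu_\theta$ is the law of $-(I-\Pi_S)(\theta+Z)$ conditioned on $C_S$, the second claim follows from (2.1). $\square$

It helps to penalize the slope of $D$ at the knots. Put

$$U(r)=\frac1{2\sqrt n}\sum_{\tau\in S}D_{\tau+1}(r)^2 .$$

Let $\tilde p_\theta(t)$ be (4.1) with the extra factor $e^{-U(r)}$ in the integral, and let $\tilde\mu_\theta\propto e^{-U}\mu_\theta$. At a zero $\tau$ of $D$ we have $0\le D_{\tau\pm1}\le r_\tau$. So for regular $t$, Lemma 6.1 and Jensen's inequality give

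$$0\le\log\frac{p_\theta(t)}{\tilde p_\theta(t)}\le Cn^{-1/5},\qquad\tilde\mu_\theta\le2\mu_\theta. \tag{6.1}$$

The next lemma is standard. Its first formula is a variational form of the representation of Helffer and Sjöstrand (1994).

**Lemma 6.2** *Let $\Phi=\frac12|r|^2+\Psi$ on a Euclidean space, with $\Psi$ smooth and convex. Under the law proportional to $e^{-\Phi}$,*

$$|h|^2-\operatorname{Var}\langle r,h\rangle=\inf_vE\big[|h-v|^2+|\nabla v|^2+\nabla^2\Psi(v,v)\big].$$

*Here $v$ ranges over gradients of smooth compactly supported functions, and $|\nabla v|$ is the Hilbert–Schmidt norm. Moreover, $|\operatorname{Cov}(F,\langle r,w\rangle)|\le|w|\,E|\nabla F|$ for smooth bounded Lipschitz $F$.*

**Proof.** Let $\mathcal L$ be the Langevin generator of this law. The functions $\mathcal Lg$, with $g$ smooth and compactly supported, are dense among the centered square integrable functions (Cordero-Erausquin, Fradelizi and Maurey (2004)). Therefore

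$$\operatorname{Var}\langle r,h\rangle=\sup_g\{2E\langle h,\nabla g\rangle-E(\mathcal Lg)^2\}.$$

Bochner's identity $E(\mathcal Lg)^2=E|\nabla^2g|^2+E\nabla^2\Phi(\nabla g,\nabla g)$ gives the formula.

For $\xi=\langle r,w\rangle$, the associated semigroup satisfies $|\nabla P_u\xi|\le e^{-u}|w|$ (Bakry, Gentil and Ledoux (2014)). Insert this in $\operatorname{Cov}(F,\xi)=\int_0^\infty E\langle\nabla F,\nabla P_u\xi\rangle\,du$. $\square$

We now show that the constraint $D\ge0$ exerts a force at distance about $s$ from a knot. Put $A=\lambda^4$ and $K=A^{13}$. For a given knot $\tau$, define $a_d(x)=\sum_{0<i<d}(d-i)x_{\tau+i}$. This functional has norm at most $d^{3/2}$, and for $r\in V_S^\perp$,

$$D_{\tau+d}(r)=d\,D_{\tau+1}(r)+a_d(r). \tag{6.2}$$

**Lemma 6.3** *Let $S$ be regular and $s\ge n^{7/10}$. Let $\tau\in S$, and suppose that the next point $\tau'$ of $S\cup\{n\}$ exceeds $\tau+s$. There is a sequence $b\ge0$, supported in $[\tau+s/(4K^2),\tau+s]$ and with $|\Delta b|\le C$, such that*

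$$E_{\tilde\mu_\theta}\langle r+\theta,\Delta b\rangle\ge cA^{-5}\quad\text{for all }\theta\in\Theta .$$

**Proof.** *Step 1: the law between two knots.* Condition on all $D_j$ with $j\notin[\tau+2,\tau'-2]$. This fixes $U$. By Lemma 6.1 and (6.1), $D_{\tau+1}$ and $D_{\tau'-1}$ are at most $n^{1/4}$ except with probability $Cn^{-1/5}$. Assume that they are.

On $[\tau,\tau']$ write $D=D^0+D^1$, where $D^0$ is the cubic that agrees with $D$ at $\tau,\tau+1,\tau'-1,\tau'$. It equals $(j-\tau)(\tau'-j)$ times an affine function, so $0\le D^0_{\tau+d}\le n^{1/4}d$.

Let $\Pi_0$ project the sequences on $(\tau,\tau')$ onto the orthogonal complement of the affine ones. Since $\Delta D^0$ is affine there, the conditional law of $\Delta D^1$ is the Gaussian law of $-\Pi_0(\theta+Z)$, conditioned on $D^0+D^1\ge0$. The spacing condition gives $|\Pi_0\theta|\le C\lambda^{5/2}$. So, before conditioning, $D^1_j$ has standard deviation at most $d_j^{3/2}$ and mean at most $C\lambda^{5/2}d_j^{3/2}$ in modulus. Here $d_j$ is the distance from $j$ to $\{\tau,\tau'\}$.

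For $\tau<j<\tau'$ put $b^\circ_j=(xy/(x+y))^{3/2}$, where $x=j-\tau-1$ and $y=\tau'-1-j$. Put $b_j^\circ=0$ elsewhere. Then $b_j^\circ\ge cd_j^{3/2}$ when $d_j\ge2$, and $|\Delta b^\circ|^2\le C\lambda$. The event $D^1+\lambda^3b^\circ\ge0$ has Gaussian probability at least $1/2$. By (2.2), the conditioning event has probability at least $e^{-C\lambda^7}$. So any event of Gaussian probability $e^{-cA^2}$ is still negligible after conditioning.

*Step 2: the size of $D$.* Let $\sigma=s/(4K)$. Outside an event of negligible probability,

$$D_{\tau+d}\le2Ad^{3/2}\quad(\sqrt n\le d\le s),\qquad\sum_{\sigma\le d\le2\sigma}D_{\tau+d}\ge cA^{-5}\sigma^{5/2}. \tag{6.3}$$

The first bound is a Gaussian tail bound for $D^1$. For the second, place $\lfloor A^2\rfloor$ separated smooth bumps $\chi_i$, of height one and width $k\asymp\sigma/A^2$, inside $[\tau+\sigma,\tau+2\sigma]$. Before conditioning, the variables

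$$\langle D,\Delta^2\chi_i\rangle=\langle\Delta D^1,\Delta\chi_i\rangle$$

are independent Gaussians with standard deviation at least $ck^{-3/2}$. Except with probability $e^{-cA^2}$, one of them exceeds $ck^{-3/2}$ in modulus. Since $D\ge0$ and $|\Delta^2\chi_i|\le Ck^{-4}$ pointwise, the sum in (6.3) is then at least $ck^{5/2}$.

*Step 3: the perturbation.* Let $\beta(x)=\zeta(x)\,x^2/(1+x)$, where $\zeta$ is a standard smooth cutoff that equals one on $[2/K,K]$ and is supported in $[1/K,2K]$. Put $b_{\tau+d}=\sigma^{3/2}\beta(d/\sigma)$. Then $|\Delta b|^2\le C\int(\beta'')^2\le C$.

We have $\beta''''=24(1+x)^{-5}>0$ on $[2/K,K]$. Also $|\beta''''|\le CK^2$ on $[1/K,2/K]$, and $|\beta''''|\le CK^{-3}$ on $[K,2K]$. So under (6.3),

$$\xi:=\langle r+\theta,\Delta b\rangle=\langle D,\Delta^2b\rangle+\langle\Delta\theta,b\rangle\ge cA^{-5}-CAK^{-1/2}\ge c'A^{-5}.$$

This holds with $\tilde\mu_\theta$-probability at least $1-Cn^{-1/5}$. Since $\tilde\mu_\theta$ has a log-concave density with respect to a standard Gaussian law, $\operatorname{Var}\xi\le|\Delta b|^2\le C$. Hence $E\xi\ge c'A^{-5}-Cn^{-1/10}$. $\square$

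**Proof of Proposition 6.1.** Nonnegativity follows from log-concavity. Differentiating under the integral gives

$$-\frac{d^2}{du^2}\log\tilde p_{\theta+uh}(t)=|h|^2-\operatorname{Var}_{\tilde\mu_{\theta+uh}}\langle r,h\rangle .$$

By (6.1) and the convexity of $\Theta$, it suffices to prove, for every $\theta\in\Theta$, that

$$|h|^2-\operatorname{Var}_{\tilde\mu_\theta}\langle r,h\rangle\ge\lambda^{-C}\sum_{W\text{ hit}}q_W. \tag{6.4}$$

**A. Smoothing the constraints.** Let $\kappa(y)=e^{-y/\eta}$. Consider the law on $V_S^\perp$ with potential

$$\Phi(r)=\tfrac12|r+\theta|^2+U(r)+\sum_{1<j<n,\ j\notin S}\kappa(D_j(r)).$$

As $\eta\downarrow0$ with $n$ fixed, this law and its moments converge to those of $\tilde\mu_\theta$. By Lemma 6.2, the left side of (6.4) for this law is the infimum of

$$\mathcal E(v)=E\Big[|h-v|^2+|\nabla v|^2+n^{-1/2}\sum_{\tau\in S}D_{\tau+1}(v)^2+\sum_j\kappa''(D_j(r))\,D_j(v)^2\Big].$$

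Here $v=v(r)$ takes values in $V_S^\perp$. The component of $h$ in $V_S$ contributes equally to both sides. Fix $v$.

**B. One interval.** Let $W$ be hit. Follow the points of $S\cup\{n\}$ to the right, starting from a knot in the first third of $W$. Either we meet a gap longer than $s$, or we reach the last third. So there is a knot $\tau$ in the first two thirds of $W$ for which one of the following holds.

*Case 1.* There is a point $\tau+d\in W\cap(S\cup\{n\})$ with $d\ge s$.

*Case 2.* The next point of $S\cup\{n\}$ exceeds $\tau+s$.

Define

$$F_W=\sum_{i\in W}(h_i-v_i)^2+s^{-1}D_{\tau+1}(v)^2 .$$

By (6.2), $a_d(h)=a_d(h-v)+D_{\tau+d}(v)-dD_{\tau+1}(v)$. Since $h$ has constant sign on $W$, we have $a_d(h)^2\ge cd^4q_W/s$. So whenever $d\ge s/(4K^2)$ and $\tau+d\in W$,

$$cK^{-8}q_W\le F_W+s^{-3}D_{\tau+d}(v)^2. \tag{6.5}$$

In Case 1 the last term vanishes for the given $d$, and thus $cK^{-8}q_W\le EF_W$.

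In Case 2, take $b$ from Lemma 6.3, and put

$$w=\Delta b\in V_S^\perp,\qquad\xi=\langle r+\theta,w\rangle,\qquad\pi=\sum_jb_j|\kappa'(D_j(r))|.$$

Since $U$ is constant along $w$, we have $\partial_w\Phi=\xi-\pi$. Integration by parts gives $E\pi=E\xi$, which is at least $cA^{-5}$ for small $\eta$. Together with Lemma 6.2, it also gives

$$E[F_W\pi]=E[F_W\xi]-E\,\partial_wF_W\le E\pi\,EF_W+C\,E|\nabla F_W| .$$

Multiply (6.5) by $b_{\tau+d}|\kappa'(D_{\tau+d}(r))|$, sum over $d$, take expectations and divide by $E\pi$. Since $|\kappa'|=\eta\kappa''$, we obtain

$$cK^{-8}q_W\le EF_W+CA^5E|\nabla F_W|+C_n\eta\,\mathcal E(v), \tag{6.6}$$

where $C_n$ depends on neither $\eta$ nor $v$. Thus (6.6) holds in both cases.

**C. Summation.** The intervals are disjoint and $s\ge\sqrt n$, so $\sum_WEF_W\le\mathcal E(v)$.

Apply (6.2) with $\tau+d$ the next point of $S\cup\{n\}$. By the spacing condition,

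$$\sum_{\tau\in S}D_{\tau+1}(x)^2\le\lambda\ell\,|x|^2\qquad(x\in V_S^\perp).$$

We use this for the partial derivatives of $v$. The Cauchy–Schwarz inequality then gives

$$\sum_WE|\nabla F_W|\le2E\big[|h-v||\nabla v|\big]+\frac{2\sqrt{\lambda\ell}}sE\Big[\Big(\sum_{\tau\in S}D_{\tau+1}(v)^2\Big)^{1/2}|\nabla v|\Big]\le\Big(1+\frac{n^{1/4}\sqrt{\lambda\ell}}s\Big)\mathcal E(v).$$

The last factor is at most $2$, because $s\ge n^{7/10}$. Sum (6.6) over the hit intervals, take the infimum over $v$, and let $\eta\downarrow0$. This proves (6.4). $\square$

### 6.2 Completion of the proof

**Lemma 6.4** *Let $h$ be a difference of two elements of $\Theta$, with $|h|\ge n^a$ for a fixed $a>0$. If $s\le3\lambda\ell$ and $s^2/n^2=o(\|h\|)$, there is an $s$-family for $h$ in the bulk with $\sum q_W\ge c|h|^2$.*

**Proof.** On the first $8R$ sites, $h$ is uniformly within $CR^2/n^2$ of an affine sequence. The squared norm of an affine sequence on these sites is at most $C$ times that on their second half. The same holds at the other end. So the sites at distance at least $4R$ from both ends carry a squared norm of at least $c|h|^2-C\lambda^{20}\ge c'|h|^2$.

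Cover these sites by disjoint blocks of $12s$ bulk sites. For a small $c''$, the blocks with $\max|h_i|\le c''\|h\|$ carry at most half of this amount. On any other block, $h$ is affine up to an error $o(\max|h_i|)$. So on its first or last quarter, $h$ has constant sign and modulus at least $\frac13\max|h_i|$. These quarters form the required family. $\square$

**Proof of Theorem 4.1, part 1.** Let $\delta=n^{-2/5+\epsilon}m^{-1/3}$. By concavity, it suffices to show that, with probability tending to one, every $\theta+h\in\Theta$ with $\|h\|=\delta$ has a smaller likelihood than $\theta$.

Let $V=\sum_k\nabla_\theta\log p_\theta(T_k)$. Its summands are independent and centered. By Lemma 2.1, $|V|\le\lambda^2m^{1/2}n^{1/10}$ with probability tending to one. Concavity gives $2\log(p_{\theta+h/2}/p_\theta)\le\langle\nabla_\theta\log p_\theta,h\rangle$. So, by Proposition 6.1,

$$\sum_k\log\frac{p_{\theta+h}(T_k)}{p_\theta(T_k)}\le|V||h|-\lambda^{-C}\sum_WN_Wq_W+Cmn^{-1/5}, \tag{6.7}$$

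where $N_W$ is the number of regular fits that hit $W$. Note that $|h|=n^{1/10+\epsilon}m^{-1/3}\ge n^\epsilon$.

If $m\le n^\epsilon$, take $s=\lceil2\lambda\ell\rceil$. Every regular fit then hits every $W$. By Lemma 6.1, all $N_W\ge m/2$ with probability tending to one.

If $m>n^\epsilon$, take $s=\lfloor\ell m^{-1/6}\rfloor\ge n^{7/10}$. Fix an interval of $s$ bulk sites. By Lemmas 3.3 and 6.1, a given fit is regular and has a knot there with probability at least

$$n^{-o(1)}m^{-1/6}-C\lambda^2n^{-1/10}\ge n^{-o(1)}m^{-1/6},$$

because $m^{-1/6}\ge n^{-1/20}$. By Chernoff's inequality and a union bound, with probability tending to one every such interval contains knots of at least $n^{-o(1)}m^{5/6}$ regular fits.

In both cases the event does not depend on $h$, and $s^2/n^2=o(\delta)$. By Lemma 6.4, the term subtracted in (6.7) is, for all $h$ at once, at least

$$n^{-o(1)}m^{5/6}|h|^2=n^{\epsilon-o(1)}\,m^{1/2}n^{1/10}|h| .$$

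This dominates $|V||h|$. It also dominates $mn^{-1/5}$, since $m^{1/6}\le n^{1/20}$. Hence (6.7) is negative.

**Proof of part 2.** We may assume that $\epsilon<1/200$. The sum of the two error probabilities is $\int\min(p_\theta,p_{\theta'})$. By log-concavity, this can only increase when $\theta'$ moves toward $\theta$. So we may assume that $h=\theta'-\theta$ has $\|h\|=\delta=n^{-12/25+\epsilon}$.

Take $s=\lfloor n^{19/25}\rfloor$ and the family from Lemma 6.4. If $H=\max|h_i|$, the curvature bound gives $\delta^2\ge cH^2\min(1,\sqrt H)$. Hence $q_W\le Cs\delta^{8/5}\le1$.

Let $\bar\theta=(\theta+\theta')/2$ and $\Gamma=\sum_{W\text{ hit}}q_W$. By Proposition 6.1,

$$\int\min(p_\theta,p_{\theta'})\le\int\sqrt{p_\theta p_{\theta'}}\le P_{\bar\theta}(T\text{ is not regular})+2E_{\bar\theta}\exp(-\lambda^{-C}\Gamma/2).$$

It remains to show that $\Gamma\ge n^\epsilon$ with $P_{\bar\theta}$-probability tending to one. Let $W'$ be the first third of $W$, and put

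$$\Sigma=\ell^{3/2}\sum_Wq_W\sum_{j\in W'}\nu_j^* .$$

On $G$, (3.2) gives $\Sigma\le C\lambda\Gamma+o(1)$. By Lemma 3.3,

$$E_{\bar\theta}\Sigma\ge n^{-o(1)}(s/\ell)\,n\delta^2=n^{2\epsilon-o(1)}.$$

Group the terms of $\Sigma$ according to the block of $3R$ consecutive sites that contains $j$. The block sums form a 1-dependent sequence, and on $G$ each is at most $C\lambda^5$. Truncating them at this level changes the mean negligibly, and leaves $\Sigma$ unchanged on $G$. The truncated sum has variance at most $C\lambda^5$ times its mean. By Chebyshev's inequality, $\Sigma\ge n^{2\epsilon-o(1)}$ with probability tending to one, and so $\Gamma\ge n^\epsilon$. $\square$
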